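# Locally Private Feature Collection with Optimal Protection for Any Number of Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally private graph neural networks gather $d$-dimensional node features through the multi-bit mechanism of Sajadmanesh and Gatica-Perez, which is unbiased and $\epsilon$-locally differentially private. At common budgets, changing one feature in that mechanism costs as much privacy as changing all of them. We study the whole sequence $\epsilon_1,\dots,\epsilon_d$, where $\epsilon_k$ is the privacy loss for changing $k$ features. We construct an explicit encoder and prove that, for large budgets, it has the best leading constant at every $k$ simultaneously. For an arbitrary sequence of budgets, large or small, we show that linear programs of size polynomial in $d$ give an encoder whose second moment is within any fixed factor $1+\eta$ of the optimum. In particular, a fixed $\epsilon$ is compatible with a single-feature loss that vanishes as $d$ grows. Asymptotically, this increases the variance by a factor of at most $\pi/2$, and that constant is sharp.

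## 1 Introduction

A server that trains a graph neural network (GNN) may know the graph but not the features held by its nodes. Sajadmanesh and Gatica-Perez [1] address this setting with the multi-bit mechanism: each node samples $m$ of its $d$ features and reports one randomized bit for each. Their main theorem states that this encoder satisfies $\epsilon$-local differential privacy (LDP). They also show that the server can rectify its output into an unbiased estimate, and they compute the variance.

**Problem and motivation.** An adversary often cares about a few features, such as whether one application is installed. Let $\epsilon_k$ be the worst privacy loss between inputs that differ in at most $k$ features. The multi-bit encoder has $\epsilon_k=\epsilon\min(k/m,1)$, and its recommended $m$ is one whenever $\epsilon<4.36$. The threshold mechanisms of [2, 3] also have $\epsilon_1=\epsilon$. Independent randomized response protects single features well, but has $\epsilon_d=d\epsilon_1$. We ask how small the entire sequence can be at a given variance.

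**Challenges.** Different values of $k$ could call for different mechanisms. Moreover, unlike the sphere [5], the cube is not symmetric enough to reduce the design problem to one dimension. Sampling a feature and voting over all features give different constants, and a lower bound must cover both, along with everything in between.

**Contributions.** Theorem 3.2 strengthens the privacy theorem of [1] to a guarantee at every $k$, with a lower bound of the same form. When $\epsilon\to\infty$ and $\epsilon=o(d)$, our encoder is $\epsilon$-LDP, has variance $(1+o(1))d/(2\epsilon)$, and satisfies
$$\epsilon_k=(1+o(1))\,\epsilon\Big[1-\big(1-k\sqrt{2/(d\epsilon)}\big)_+^2\Big].\tag{1}$$
No unbiased mechanism with this variance does better to first order at any $k$. By comparison, the multi-bit mechanism has about 6.9 times this variance, and its single-feature loss is about $2.18$ instead of $\sqrt{8\epsilon/d}$.

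For bounded budgets, the constants at different $k$ trade off against each other. Theorem 3.5 resolves this trade-off to any fixed accuracy, for every sequence of budgets. It suffices to sample a bounded number of features, as in [1], and to let the other features enter through a single count.

**Paper organization.** Section 2 fixes the model, and Section 3 presents the encoder and its guarantees. Section 4 compares constants, Section 5 discusses earlier work, and Section 6 concludes. Appendix A contains the proofs.

## 2 Preliminaries

**Problem definition.** After rescaling, a node holds $x\in[-1,1]^d$. A mechanism produces a message, from which the server computes $\hat x\in\mathbb R^d$. Any public randomness counts as part of the message. The mechanism is *unbiased* if $\mathbb E[\hat x\mid x]=x$ for all $x$. Its *noise level* is
$$V=\sup_x \frac1d\,\mathbb E\big[\|\hat x\|_2^2\mid x\big].$$
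This exceeds the worst-case average coordinate variance by at most one. Our mechanisms have $\operatorname{Var}[\hat x_i]=V-x_i^2$. So does the multi-bit mechanism, with $V=\frac dm\coth^2\frac{\epsilon}{2m}$ [1]. Our lower bounds use only the vertices of the cube, so they also apply to binary features.

**Graph Neural Networks.** In the framework of [1], features first enter through a linear aggregation $h_v=\sum_u w_{vu}x_u$, with weights determined by the graph. The server substitutes $\hat h_v=\sum_u w_{vu}\hat x_u$, using independent reports.

**Local Differential Privacy.** We use the following form of metric privacy [9].

**Definition 2.1.** The *profile* of a mechanism $\mathcal M$ is $(\epsilon_1,\dots,\epsilon_d)$, where $\epsilon_k$ is the least value such that
$$\Pr[\mathcal M(x)\in A]\le e^{\epsilon_k}\Pr[\mathcal M(x')\in A]$$
for all events $A$ and all $x,x'$ that differ in at most $k$ coordinates.

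Thus $\epsilon$-LDP means $\epsilon_d\le\epsilon$. Throughout, logarithms are natural and $G$ is a standard Gaussian with density $\varphi$, distribution function $\Phi$, and tail $\bar\Phi=1-\Phi$.

## 3 Proposed Method

Our encoder rounds every feature to a sign and flips a random set of these signs. All design choices lie in the distribution of that set.

### 3.1 Collection of node features

A *kernel* is a positive function $q$ on $\{\pm1\}^d$ with mean one under the uniform measure $\mu$. Writing $d_H$ for Hamming distance, define
$$b(q)=\mathbb E_\mu[q(Y)Y],\qquad \tau(q)=\|b(q)\|_2,\qquad \epsilon_k(q)=\max_{d_H(y,y')\le k}\log\frac{q(y)}{q(y')}.$$

**Kernel Encoder.** Each node runs the following algorithm once.

> **Algorithm 1.** Input: $x\in[-1,1]^d$ and a kernel $q$ with $\tau(q)>0$.
>
> 1. Draw independent signs $s_i$ with $\mathbb E s_i=x_i$.
> 2. Independently draw $Y\sim q\mu$ and a uniform permutation $\kappa$ of the coordinates.
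> 3. Send $\kappa$ and the signs $z_i=s_iY_{\kappa(i)}$.

**Kernel Rectifier.** The server sets $\hat x_i=d\,b_{\kappa(i)}(q)\,z_i/\tau(q)^2$. Nothing is lost by restricting attention to these mechanisms.

**Proposition 3.1.** *The rectified output is unbiased, with $\operatorname{Var}[\hat x_i]=d/\tau(q)^2-x_i^2$, and the encoder has $\epsilon_k\le\epsilon_k(q)$. Conversely, for every unbiased mechanism with finite profile $(\epsilon_k)$ and noise level $V$, some kernel satisfies $\tau(q)^2\ge d/V$ and $\epsilon_k(q)\le\epsilon_k$ for all $k$.*

Call $q$ *symmetric* if it depends only on the number $J$ of entries equal to $+1$, and then write it as $q(J)$. In this case the permutation can be omitted. The node draws $J$, keeps a uniformly random set of $J$ signs, flips the others, and sends $d$ bits.

For a target noise level $\rho^{-2}$, put $j_0=\lceil d(1+\rho)/2+\sqrt d\rceil$. The *leveling kernel* is the symmetric kernel with
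$$\log\frac{q(j+1)}{q(j)}=\begin{cases}\Big(\log\dfrac{j+1}{d-j}+\dfrac1{\sqrt d}\Big)_+,&j<j_0,\\[2mm] 0,&j\ge j_0.\end{cases}\tag{2}$$
Up to $j_0$, it rises just fast enough to overcome the decay of the binomial coefficients. To state its guarantee, define for $r<1$
$$\Lambda_k(r)=\sum_{i=0}^{k-1}\ell\big((r-2i/d)_+\big),\qquad\text{where }\ \ell(s)=\log\frac{1+s}{1-s}.$$

**Theorem 3.2.** *Let $d\ge1$ and $0<\rho<1$.*

1. *If $\rho+4/\sqrt d<1$, the leveling kernel gives an unbiased mechanism with $V\le\rho^{-2}$ and*
$$\epsilon_k\le\Lambda_k(\rho+4/\sqrt d)\quad\text{for all }k.$$
2. *Every unbiased mechanism with $V\le\rho^{-2}$ has*
$$\epsilon_k\ge\Lambda_k(\rho-4/\sqrt d)\quad\text{for all }k.$$

*If $\rho$ is bounded away from one and $\rho\sqrt d\to\infty$, the ratio of the two bounds is $1+O(1/(\rho\sqrt d))$, uniformly in $k$.*

In terms of the overall budget, this reads as follows.

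**Corollary 3.3.** *Let $\epsilon\to\infty$ and $\epsilon/d\to0$. There is an unbiased $\epsilon$-LDP mechanism with $V\le(1+o(1))d/(2\epsilon)$ whose profile satisfies (1) uniformly in $k$. Every unbiased mechanism obeying such a bound on $V$ satisfies (1) with "$\ge$" in place of equality.*

The lower bound in Theorem 3.2 is empty when $\rho\sqrt d\le4$. To cover that range, we use *ramp kernels*,
$$q(j)\propto\exp\big(\min\{\epsilon,\gamma(j-a)_+\}\big),\qquad a\in\mathbb R,\tag{3}$$
which have $\epsilon_k(q)\le\min(k\gamma,\epsilon)$.

**Proposition 3.4.** *Let $0<\rho\le1/2$ and $t=\rho\sqrt d$. Some ramp kernel gives $V\le\rho^{-2}$ and $\epsilon_k\le\min\{3k\rho,\,12(t+t^2)\}$ for all $k$. Every unbiased mechanism with $V\le\rho^{-2}$ has $\epsilon_k\ge\frac14\min\{k\rho,\,t+t^2\}$ for all $k$.*

### 3.2 Collection under arbitrary budgets

We now remove the constant factors. Given positive finite budgets $\omega_1,\dots,\omega_d$, let $V^\star$ be the least noise level of an unbiased mechanism with $\epsilon_k\le\omega_k$ for all $k$.

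A kernel is *$m$-headed* if it depends only on $y_1,\dots,y_m$ and $\sum_{i>m}y_i$. The case $m=0$ gives the symmetric kernels. The multi-bit mechanism corresponds to $q\propto\exp(\frac{\epsilon}{2m}\sum_{i\le m}y_i)$, which ignores the remaining sum. Let $V_m$ be the least noise level obtained from $m$-headed kernels with $\epsilon_k(q)\le\omega_k$ for all $k$.

**Theorem 3.5.** *There is an absolute constant $C$ such that, for all $d$, all budgets, and all $0\le m\le d/2$,*
$$V^\star\le V_m\le(1+\delta)\Big(1+\frac{C\log(2d)}{\sqrt d}\Big)V^\star,$$
*where*
$$\delta=\min\Big\{\frac\pi2-1,\ \frac1{\sqrt{m+1}},\ \tanh\Big(\frac{\omega_1}2\Big)\sqrt{\frac{V^\star}{d}}\Big\}.$$
*For every $\eta>0$, an encoder that meets all the budgets and has $V\le(1+\eta)V^\star$ can be found by solving $O_\eta(1)$ linear programs, each with $O_\eta(d)$ variables and $O_\eta(d^2)$ constraints.*

With one per-feature budget and one overall budget, the answer is explicit. For $w>0$, let $f_{a,w}(s)=\epsilon\min\{1,(s-a)_+/w\}$, and let $f_{a,0}(s)=\epsilon\mathbf 1[s>a]$. Put
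$$\tau_w(\epsilon)=\sup_{a\in\mathbb R}\frac{\mathbb E[G\,e^{f_{a,w}(G)}]}{\mathbb E[e^{f_{a,w}(G)}]}.$$

**Corollary 3.6.** *Let $\omega_k=\min(k\gamma,\epsilon)$. A ramp kernel attains $V_0$. If $\epsilon$ is fixed, $d\to\infty$, and $2\epsilon/(\gamma\sqrt d)\to w\in[0,\infty)$, then $V_0/d\to\tau_w(\epsilon)^{-2}$. If also $\gamma\to0$, then $V^\star/d$ has the same limit.*

Here
$$\tau_0(\epsilon)=\max_a\frac{(e^\epsilon-1)\varphi(a)}{1+(e^\epsilon-1)\bar\Phi(a)}\sim\frac{\epsilon}{\sqrt{2\pi}}\qquad(\epsilon\to0).$$
Taking $\gamma=\epsilon$ and applying Theorem 3.5 shows that $d/\tau_0(\epsilon)^2$ is asymptotically within $\pi/2$ of the best $\epsilon$-LDP noise level. Taking $\gamma=d^{-1/4}$ attains the same limit with vanishing single-feature loss. Since the multi-bit mechanism has $V/d\sim4/\epsilon^2$ as $\epsilon\to0$, the factor $\pi/2$ cannot be reduced.

### 3.3 Approximation of graph convolution

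Training is post-processing, so it inherits the profile of the encoder. For accuracy, we have the following bound.

**Proposition 3.7.** *For a symmetric kernel with noise level $V$ and any node $v$, with probability at least $1-\xi$,*
$$\|\hat h_v-h_v\|_\infty\le\Big(2V\log(2d/\xi)\sum_u w_{vu}^2\Big)^{1/2}.$$
*For $0<\epsilon\le d$, there is therefore an $\epsilon$-LDP encoder with $\epsilon_1\le\min(\epsilon,\sqrt\epsilon)/(8\sqrt d)$ whose mean aggregation over $n$ neighbors has error $O\big(\sqrt{d\log(2d/\xi)/(n\min(\epsilon,\epsilon^2))}\big)$.*

For $\epsilon\le1$ this is the rate stated in [1], now with a single-feature loss smaller by a factor of order $\sqrt d$.

## 4 Numerical Comparison

The table gives rounded values of $V/d$ as $d\to\infty$, evaluated from Corollary 3.6. Every row is $\epsilon$-LDP. These values are not used in the proofs.

| Encoder | $\epsilon_1$ | $\epsilon=1$ | $\epsilon=2$ | $\epsilon=3$ | $\epsilon=4$ |
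|---|---|---|---|---|---|
| Multi-bit [1] | $\epsilon$ | 4.7 | 1.7 | 1.2 | 1.1 |
| Ramp, $w=1$ | $2\epsilon/\sqrt d$ | 6.9 | 1.7 | 0.79 | 0.46 |
| Ramp, $w\to0$ slowly | $o(1)$ | 6.3 | 1.6 | 0.74 | 0.44 |

The datasets in [1] have between 500 and 7,842 features. In that range, the second row lowers the single-feature loss by a factor of about 11 to 44.

## 5 Related Work

**Local differential privacy.** Duchi et al. [2] and Bhowmick et al. [3] introduced samplers that correspond to symmetric threshold kernels. Together with the lower bounds of [2, 4], they settle the order of the variance under $\epsilon_d\le\epsilon$ alone, for $\epsilon\le d$. Thus the variance reduction at large $\epsilon$ is already available from thresholds. Our contribution is to obtain it together with the optimal loss at every smaller $k$.

Asi et al. [5] find the optimal mechanism on the sphere by symmetrization and linear programming. Proposition 3.1 follows that general plan, and $\tau_0$ is the Gaussian threshold quantity underlying their PrivUnitG. Scalar mechanisms are optimized in [6, 7].

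**Per-attribute privacy.** The notion is not new [8, 9]. Ghazi et al. [10] advocate reporting per-attribute and per-person budgets together, in the central model. Aliakbarpour et al. [11] combine coordinate budgets with LDP, but with equal coordinate budgets their estimator is one LDP call at that budget. Zhou et al. [12] study sparse aggregation at a prescribed neighboring distance.

The constructions closest to our ramp are those of Bun et al. [13] and Ohrimenko et al. [14]. They modify independent randomized response outside a Hamming shell to obtain square-root composition under pure privacy. The ramp is a clipped variant of their idea. We know of no earlier sharp bounds for the full profile.

**Isoperimetry.** Our lower bounds use Harper's theorem [15], the binomial inequalities of Serov and Zubkov [16], and Marton's inequality [17]. That rearrangement does not increase a modulus of continuity is a classical principle. The constant $\pi/2$ parallels the $2/\pi$ theorem for low-influence functions [18].

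**Privacy-preserving GNN models.** Later work refines feature perturbation for graph embeddings [19] and allows personalized budgets [20].

## 6 Conclusion

We determined how well an unbiased encoder can protect every number of features at once. A closed formula is sharp for large budgets, and small linear programs approximate the optimum for all budgets. The results concern pure privacy and unbiased reports. As usual, $\epsilon_1$ alone does not bound inference through correlated features [11]. We have not evaluated the effect on classification accuracy.

## A Deferred Theoretical Arguments

Since $\epsilon_1\le\epsilon_k\le k\epsilon_1$, the lower bounds need proof only for finite profiles.

### A.1 Proposition 3.1

*Proof.* Given $\kappa$, we have $\mathbb E z_i=x_ib_{\kappa(i)}$. Also $\mathbb E b_{\kappa(i)}^2=\tau^2/d$. Hence $\mathbb E\hat x_i=x_i$ and $\mathbb E\hat x_i^2=d/\tau^2$.

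Given $s$, the message $(\kappa,z)$ has probability $2^{-d}q(y)/d!$, where $y_{\kappa(i)}=s_iz_i$. Changing $k$ signs of $s$ changes this by a factor of at most $e^{\epsilon_k(q)}$. For real inputs, couple the roundings so that they agree wherever the inputs do, and average.

For the converse, let $X$ be a uniform vertex. Let $P_s$ be the law of $\hat x$ given $X=s$, and let $P$ be its marginal law. For $P$-almost every $z$, the function $q_z(s)=\frac{dP_s}{dP}(z)$ is a kernel with $\epsilon_k(q_z)\le\epsilon_k$ for all $k$, and $\mathbb E[X\mid\hat x=z]=b(q_z)$. The kernels satisfying these constraints form a compact set, so one of them, $q$, maximizes $\tau$. Unbiasedness and Cauchy–Schwarz give
$$d=\mathbb E\langle X,\hat x\rangle=\mathbb E\langle b(q_{\hat x}),\hat x\rangle\le\tau(q)\sqrt{dV}.\qquad\square$$

### A.2 Theorem 3.2

The lower bound needs two lemmas. For an integrable random variable $W$ and $p\in[0,1]$, put
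$$U_W(p)=\sup\{\mathbb E[Wf]:0\le f\le1,\ \mathbb Ef=p\}=\inf_t\{pt+\mathbb E(W-t)_+\}.\tag{4}$$
This is the integral of the top $p$-fraction of the quantiles of $W$. If $W$ is symmetric, then $U_W(p)=U_W(1-p)$.

Let $Y$ be uniform on $\{\pm1\}^n$ and let $S=n^{-1/2}\sum_iY_i$. Abbreviate $U_{\langle a,Y\rangle}$ to $U_a$.

**Lemma A.1.** *Let $n=d-m\ge1$ and $a\in\mathbb R^n$. Suppose $U_a(p)\le\alpha U_S(p)+\beta p$ for all $p$. For every kernel $q$, there is an $m$-headed kernel $q'$ with $\epsilon_k(q')\le\epsilon_k(q)$ for all $k$, with $b_i(q')=b_i(q)$ for $i\le m$, and with*
$$\sum_{i=1}^n a_ib_{m+i}(q)\le\alpha\sqrt n\,b_d(q')+\beta.$$

*Proof.* Order $\{\pm1\}^n$ by the set of negative coordinates, first by size and then lexicographically. For a set $A$, let $A^*$ be the initial segment of the same size, and let $N_rA$ consist of the points within distance $r$ of $A$. Harper's theorem [15] states that $N_r(A^*)\subseteq(N_rA)^*$ for all integers $r\ge0$.

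For $v\in\{\pm1\}^m$, rearrange the values of $q_v=q(v,\cdot)$ into a function $q_v^*$ that is nonincreasing in this order. Then $\{q_v^*\ge c\}=\{q_v\ge c\}^*$. If $d_H(v,v')+r\le k$, then
$$N_r\{q_v\ge c\}\subseteq\{q_{v'}\ge ce^{-\epsilon_k(q)}\}\quad\text{for all }c>0.$$
By Harper's theorem, the same inclusions hold for $q^*$. Hence $\epsilon_k(q^*)\le\epsilon_k(q)$.

Initial segments contain the largest values of $S$, so $\mathbb E[S\mathbf 1_{A^*}]=U_S(\mu(A))$. Integrating over level sets gives
$$\mathbb E[q_v\langle a,Y\rangle]\le\int_0^\infty U_a(\mu\{q_v\ge c\})\,dc\le\alpha\,\mathbb E[q_v^*S]+\beta\,\mathbb Eq_v.$$
Average this inequality over $v$, and let $q'$ be the average of $q^*$ over permutations of the last $n$ coordinates. This averaging preserves $\mathbb E[q^*S]$ and the privacy constraints, which are linear. Neither rearranging nor averaging changes the law of the first $m$ coordinates. $\square$

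**Lemma A.2.** *If $\|a\|_2\le1$, then $U_a(p)\le U_S(p)+(1.2+2/\sqrt n)\,p$ for all $p$.*

*Proof.* The relative entropy of a sign with mean $r$ from a uniform sign is
$$\psi(r)=\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)}.$$
For $y\ge0$, let $H(y)=\sqrt n\max\{r\in[0,1]:2n\psi(r)\le y^2\}$. We have $r^2\le2\psi(r)\le r^2+r^4$, and $\psi(r)/r^2$ increases on $(0,1]$. Therefore $H$ is nondecreasing, $H(y)/y$ is nonincreasing, and
$$y-y^3/n\le H(y)\le y.\tag{5}$$
In particular, $H(y+c)\le H(y)+c$ for $c\ge0$.

If a law $\nu$ on the cube has mean $b$, subadditivity of entropy and convexity of $\psi(\sqrt{\cdot})$ give
$$\mathrm{KL}(\nu\|\mu)\ge\sum_i\psi(b_i)\ge n\psi(\|b\|_2/\sqrt n).\tag{6}$$
Apply this to the density $f/p$ from (4), whose relative entropy is at most $\log(1/p)$. We obtain
$$U_a(p)\le p\,\|a\|_2\,H\big(\sqrt{2\log(1/p)}\big).\tag{7}$$

Next, let $J\sim\mathrm{Bin}(n,1/2)$ and $r_j=2j/n-1$. The theorem of [16] gives
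$$\Pr[J\le j-1]\le\Phi\big(\operatorname{sgn}(r_j)\sqrt{2n\psi(r_j)}\big),\qquad 1\le j\le n-1.$$
Couple $S=\sqrt n\,r_J$ and $G$ by their quantiles. On the event $G>0$, it follows that $J\ge j$ whenever $\sqrt n\,r_j<H(G)$. Thus $S\ge H(G)-2/\sqrt n$ on that event. For $p=\bar\Phi(t)$ with $t\ge0$, this yields
$$U_S(p)\ge\mathbb E[H(G)\mathbf 1_{G>t}]-2p/\sqrt n\ \ge\ p\,(H(t)-2/\sqrt n).\tag{8}$$

Integrating the standard bound $\varphi(t)/\bar\Phi(t)\le t+1$ gives $2\log(1/p)\le t^2+2t+2\log2\le(t+1.2)^2$. Now (7) and (8) prove the lemma for $p\le1/2$. Symmetry gives the remaining case, where $1-p\le p$. $\square$

*Proof of Theorem 3.2, part 1.* The hypothesis ensures $j_0\le d$. Under the law $q\mu$, equation (2) gives
$$\Pr[J=j+1]\ge e^{1/\sqrt d}\Pr[J=j]\qquad(j<j_0).$$
Given $J\le j_0$, the variable $j_0-J$ is therefore stochastically dominated by a geometric variable with mean $(e^{1/\sqrt d}-1)^{-1}\le\sqrt d$. Hence $\mathbb EJ\ge j_0-\sqrt d\ge d(1+\rho)/2$. So every $b_i(q)$ is at least $\rho$, and $V\le\rho^{-2}$.

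For $j=j_0-1-i\ge0$, put $r=(2j+1-d)/(d+1)$, so that $\log\frac{j+1}{d-j}=\ell(r)$. Since $2j+1-d\le\rho d+2\sqrt d+1-2i$,
$$r+\frac1{2\sqrt d}\le\frac{\rho d+4\sqrt d-2i}{d+1}\le\Big(\rho+\frac4{\sqrt d}-\frac{2i}d\Big)_+.$$
Because $\ell'\ge2$, the increment (2) at $j$ is at most $\ell((\rho+4/\sqrt d-2i/d)_+)$. Changing $k$ coordinates changes $\log q$ by a sum of at most $k$ distinct increments, which is at most $\Lambda_k(\rho+4/\sqrt d)$.

*Part 2.* We may assume $\rho>4/\sqrt d$, so $d>16$. Proposition 3.1 supplies a kernel $q$ with $\tau(q)\ge\rho\sqrt d$ and profile at most $(\epsilon_k)$. Apply Lemmas A.1 and A.2 with $m=0$ and $a=b(q)/\tau(q)$. We get a symmetric kernel $q'$, with no larger profile, under which $\bar J=\mathbb EJ$ satisfies
$$2\bar J-d\ge\rho d-1.2\sqrt d-2.\tag{9}$$

For $l\le k$, define
$$R_l(t)=\prod_{i=0}^{l-1}\frac{(t-i)_+}{d-t+1+i},\qquad 0\le t\le d.$$
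Each factor is nonnegative, nondecreasing, and convex, so $R_l$ is convex. At integers, $R_l(j)=\binom d{j-l}/\binom dj$. By privacy and Jensen's inequality,
$$1\ge\sum_{j=l}^d2^{-d}\binom d{j-l}q'(j-l)\ge e^{-\epsilon_k}\,\mathbb ER_l(J)\ge e^{-\epsilon_k}R_l(\bar J).$$

Let $l$ be the number of indices $0\le i<k$ for which $\rho_i=\rho-4/\sqrt d-2i/d$ is positive. For these indices, (9) gives
$$2\bar J-d-1-2i\ge d\rho_i+2.8\sqrt d-3\ge(d+1)\rho_i.$$
The $i$-th factor of $R_l(\bar J)$ has logarithm $\ell\big(\frac{2\bar J-d-1-2i}{d+1}\big)\ge\ell(\rho_i)$. Summing over $i$ proves part 2.

*Ratio of the bounds.* Let $r=\rho+4/\sqrt d$, and suppose $\Lambda_k(r)$ has $N$ positive terms. Their arguments have average at least $r/2$, and $\ell(s)\ge2s$ for $s\ge0$, so $\Lambda_k(r)\ge Nr$. Replacing $r$ by $r-8/\sqrt d$ lowers each term by at most $16/((1-r^2)\sqrt d)$. This gives the stated ratio. $\square$

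### A.3 Corollary 3.3

*Proof.* Suppose $r\to0$ and $rd\to\infty$. Uniformly in $k$,
$$\Lambda_k(r)=(1+o(1))\sum_{i<k}2(r-2i/d)_+=(1+o(1))\frac{dr^2}2\Big[1-\Big(1-\frac{2k}{rd}\Big)_+^2\Big].$$
For the second equality, replace the sum by an integral. If there are $N$ positive terms, the error is at most $4N/d$, while the sum is at least $Nr$.

Choose $r$ with $\Lambda_d(r)=\epsilon$. Then $r\sim\sqrt{2\epsilon/d}$ and $4/\sqrt d=o(r)$. Apply part 1 of Theorem 3.2 with $\rho=r-4/\sqrt d$, and part 2 with $\rho\sim r$. The function $1-(1-s)_+^2$ is concave, nondecreasing, and zero at zero. Hence a factor $1+o(1)$ in its argument changes it by a factor $1+o(1)$, uniformly in $s>0$. $\square$

### A.4 Proposition 3.4

*Proof.* Put $T=\sum_iY_i$ and $\beta=3\rho/2$. Take the ramp whose logarithm has slope $\beta$ in $T$ on $[-4\sqrt d,\ \beta d+4\sqrt d]$. It has $\epsilon_1\le3\rho$ and $\epsilon_d\le\frac94t^2+12t$.

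Write this kernel as $Q(T)$. Under $q\mu$, the variable $T'=T-Y_1$ has density proportional to $Q(T'+1)+Q(T'-1)$ relative to its law under $\mu$. This density is nondecreasing, and its product with $e^{-\beta T'}$ is nonincreasing. Therefore $T'$ lies stochastically between sums of $d-1$ independent signs with means $0$ and $\tanh\beta$, respectively.

By Hoeffding's inequality, $-3\sqrt d\le T'\le\beta d+3\sqrt d$ with probability at least $1-2e^{-9/2}>0.97$. The conditional mean $\mathbb E[Y_1\mid T']$ equals $\tanh\beta$ on this event and is always nonnegative. Thus $b_1\ge0.97\tanh(3\rho/2)\ge\rho$, which proves the upper bound.

For the lower bound, take $q$ from Proposition 3.1, and set $f=\log q$ and $L=\epsilon_k/k$. Splitting a shortest path into pieces of length at most $k$ gives $|f(y)-f(y')|\le\epsilon_k+L\,d_H(y,y')$. Hence
$$g(y)=\min_{y'}\{f(y')+L\,d_H(y,y')\}$$
is $L$-Lipschitz and satisfies $0\le f-g\le\epsilon_k$.

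Write $\mathrm{KL}(q\mu\|\mu)=s^2/2$ with $s\ge0$. By (6), $s\ge t$. Marton's inequality [17] couples $q\mu$ and $\mu$ with expected Hamming distance at most $\sqrt{d\,\mathrm{KL}/2}=s\sqrt d/2$. Pinsker's inequality bounds their total variation distance by $s/2$. Since $\mathbb E_\mu f\le0$,
$$\frac{s^2}2\le\mathbb E_{q\mu}f-\mathbb E_\mu f\le\epsilon_k\Big(\frac{s\sqrt d}{2k}+\min\{1,s/2\}\Big).$$
It follows that
$$\frac1{\epsilon_k}\le\frac1{k\rho}+\min\Big\{\frac2{t^2},\frac1t\Big\}\le\frac1{k\rho}+\frac3{t+t^2}\le\frac{4}{\min\{k\rho,\,t+t^2\}}.\qquad\square$$

### A.5 Theorem 3.5

We need a multiplicative counterpart of Lemma A.2. Write $W\preceq W'$ for the convex order, meaning that the means agree and $\mathbb E(W-t)_+\le\mathbb E(W'-t)_+$ for all $t$. This order is preserved by adding an independent variable to both sides. By (4), it implies $U_W\le U_{W'}$.

**Lemma A.3.** *If $\|a\|_2\le1$ and $\|a\|_\infty\le\delta$ with $\delta>0$, then $\langle a,Y\rangle\preceq\sqrt{\|a\|_2^2+\delta}\;G$.*

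*Proof.* We replace one sign at a time, as in Lindeberg's method. The basic step, with $G$ independent of $Y$, is
$$cY_1+sG\preceq\Big(s+\frac{c^2}{2s}\Big)G\qquad(s>0).\tag{10}$$
To prove it, scale to $s=1$, assume $c\ne0$, and put $\sigma=1+c^2/2$. The function
$$D(t)=\mathbb E(\sigma G-t)_+-\mathbb E(cY_1+G-t)_+$$
is even and tends to zero at infinity. The second derivative of $c\mapsto\mathbb E|c+G|$ is $2\varphi(c)\le\mathbb E|G|$. So $\mathbb E|c+G|\le\sigma\,\mathbb E|G|$, which means $D(0)\ge0$.

The second derivative $D''$ is the difference of the two densities. It has the sign of their log-ratio,
$$c^2/2-\log\sigma+\tfrac12(1-\sigma^{-2})t^2-\log\cosh(ct).$$
This expression is convex as a function of $t^2$, and it is positive at zero and near infinity. Thus, on $[0,\infty)$, the function $D$ is convex, then concave on a possibly empty interval, then convex again. It is nonnegative on the first interval because $D(0)\ge0$ and $D'(0)=0$. It is nonnegative on the last because it tends to zero. Concavity then makes it nonnegative in between. This proves (10).

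Start from $\langle a,Y\rangle\preceq\langle a,Y\rangle+s_0G$ with $s_0^2=\delta/2$. Applying (10) to each coordinate gives $\langle a,Y\rangle\preceq s_nG$, where $s_i^2=s_{i-1}^2+a_i^2+a_i^4/(4s_{i-1}^2)$. Since $\sum_ia_i^4\le\delta^2$, we have $s_n^2\le\delta/2+\|a\|_2^2+\delta/2$. $\square$

**Lemma A.4.** *If $\langle a,Y\rangle\preceq\sigma G$ with $\sigma>0$, then $U_a\le(1+\eta_n)\sigma U_S$, where $\eta_n=C_0\log(2n)/\sqrt n$ and $C_0$ is an absolute constant.*

*Proof.* Comparing second moments gives $\|a\|_2\le\sigma$. By symmetry, take $p=\bar\Phi(t)$ with $t\ge0$. We have $U_a(p)\le p\sigma\sqrt n$ and $U_S(p)\ge p\,\mathbb E|S|$, so bounded $n$ is covered by enlarging $C_0$. Assume that $n$ is large.

If $t\le n^{1/4}$, use $U_a(p)\le\sigma U_G(p)=\sigma\varphi(t)$. By (5), (8), and $p\le2\varphi(t)$,
$$U_S(p)\ge\varphi(t)\Big(1-\frac{t^2+2}n-\frac4{\sqrt n}\Big)=\varphi(t)\big(1-O(n^{-1/2})\big).$$

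If $t>n^{1/4}$, then $p\ge\varphi(t)/(t+1)$ gives $\sqrt{2\log(1/p)}\le t\,(1+O(\log n/\sqrt n))$. Since $H(y)/y$ is nonincreasing, (7) yields
$$U_a(p)\le\big(1+O(\log n/\sqrt n)\big)\,\sigma pH(t).$$
Also $H(t)\ge H(n^{1/4})\ge1$, so (8) gives $U_S(p)\ge(1-2/\sqrt n)\,pH(t)$. $\square$

*Proof of Theorem 3.5.* By Proposition 3.1, $V^\star=d/\tau^2$, where $\tau=\tau(q)>0$ for a kernel $q$ that maximizes $\tau$ under the budgets. Order the coordinates so that $|b_i(q)|$ is nonincreasing. Split $b(q)=(b',b'')$ after position $m$, and put $a=b''/\tau$ and $n=d-m$.

Conditioning on all other coordinates shows that $|b_i|\le\tanh(\omega_1/2)$. Therefore
$$\|a\|_\infty\le\min\{(m+1)^{-1/2},\ \tanh(\omega_1/2)/\tau\}.$$
Moreover, $\operatorname{sgn}G=\mathbb E[\sqrt{\pi/2}\,G\mid\operatorname{sgn}G]$, so Jensen's inequality gives $\langle a,Y\rangle\preceq\sqrt{\pi/2}\,\|a\|_2G$. Together with Lemma A.3, this shows that $\langle a,Y\rangle\preceq\sigma G$ for $\sigma^2=\|a\|_2^2+\delta$, with $\delta$ as in the theorem.

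Lemmas A.4 and A.1 now give an $m$-headed kernel $q'$ within the budgets. With $\theta=\sqrt n\,b_d(q')$, it satisfies $\tau(q')^2=\|b'\|_2^2+\theta^2$ and
$$\tau=\frac{\|b'\|_2^2}\tau+\langle a,b''\rangle\le(1+\eta_n)\Big(\frac{\|b'\|_2}\tau\,\|b'\|_2+\sigma\theta\Big)\le(1+\eta_n)\sqrt{1+\delta}\;\tau(q').$$
The last step is Cauchy–Schwarz, using $\|b'\|_2^2/\tau^2+\sigma^2=1+\delta$. Squaring and using $n\ge d/2$ proves the bound.

For the algorithm, choose $m$ large in terms of $\eta$. The bound gives $V_m\le(1+\eta/2)V^\star$ for all $d\ge d_0(\eta)$. For smaller $d$, take $m=d$, so that $V_m=V^\star$.

An $m$-headed kernel has $2^m(d-m+1)$ values $q(v,j)$. Its constraints are nonnegativity, normalization, and
$$q(v,j)\le e^{\omega_k}q(v',j')\quad\text{whenever }d_H(v,v')+|j-j'|\le k.$$
Only the strongest constraint for each pair is needed. The objective $\tau(q)$ is the norm of $(b_1,\dots,b_m,\sqrt{d-m}\,b_d)$, a vector that is linear in $q$. For each point of a $\zeta$-net of the unit sphere in $\mathbb R^{m+1}$, maximize the inner product with this vector by a linear program. The best solution attains at least $1-\zeta$ times the optimal norm. Taking $\zeta$ small in terms of $\eta$ completes the proof. $\square$

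### A.6 Corollary 3.6

*Proof.* Let $q$ be a symmetric kernel within the budgets. After reflecting if necessary, assume that $\bar J=\mathbb E_{q\mu}J\ge d/2$. Interpolate $f=\log q$ linearly on $[0,d]$. Then $f$ is $\gamma$-Lipschitz and takes values in some interval $[A,A+\epsilon]$.

Let $g(j)$ be $f(\bar J)+\gamma(j-\bar J)$ clipped to that interval. For every $j$, we have $(j-\bar J)(e^{g(j)}-e^{f(j)})\ge0$. So the ramp kernel proportional to $e^g$ gives $J$ a mean of at least $\bar J$, and ramps attain $V_0$.

As a function of $S=(2J-d)/\sqrt d$, a ramp is proportional to $e^{f_{a,w_d}(S)}$, where $w_d=2\epsilon/(\gamma\sqrt d)$. This function equals one plus a mixture of indicators of half-lines, with total weight $e^\epsilon-1$. By the central limit theorem and $\mathbb ES^2=1$, both $\Pr[S>t]$ and $\mathbb E[S\mathbf 1_{S>t}]$ converge to their Gaussian values uniformly in $t$. Also
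$$\int|f_{a,w_d}-f_{a,w}|=\epsilon|w_d-w|/2\to0,$$
and the functions $\varphi(s)$ and $s\varphi(s)$ are bounded. Thus the numerator and denominator of the ramp's mean converge uniformly in $a$, and the denominator is at least one. This proves $V_0/d\to\tau_w(\epsilon)^{-2}$.

Finally, $V^\star\le V_0=O(d)$. If $\gamma\to0$, then Theorem 3.5 with $m=0$ has $\delta\to0$, so $V_0/V^\star\to1$. $\square$

### A.7 Proposition 3.7

*Proof.* For a symmetric kernel, every rectified coordinate equals $\pm\sqrt V$. Hoeffding's inequality gives
$$\Pr\big[|(\hat h_v-h_v)_i|>s\big]\le2\exp\Big(-\frac{s^2}{2V\sum_uw_{vu}^2}\Big),$$
and a union bound over $i$ proves the first claim. For the second, apply Proposition 3.4 with $t=\min(\epsilon,\sqrt\epsilon)/24$. Then $\rho\le1/24$ and $12(t+t^2)\le\epsilon$, while $\epsilon_1\le3t/\sqrt d$ and $V\le d/t^2$. $\square$
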